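\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Bz}{\mathcal B_z}
\newcommand{\dsq}{d_{\mathrm{SQ}}}
\newcommand{\Ctr}{C_{\mathrm{tr}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}

\title{Effective Width From a Single Projection:\\ A Short Proof of the Critical-Width Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why must a network start from many independent features if noisy gradients are to reveal its target? Singh, De Llanza and Buckley proved that a zero-respecting two-layer learner needs initial effective width $\Omega(\dsq\tau^2/D^2)$ to learn $\dsq$ nearly orthogonal targets in $D$ dimensions at tolerance $\tau$. Their proof carries a Kolmogorov width through several function spaces and then applies a statistical-query bound. We give a direct one-page proof, using one linear map into Euclidean space and the trace of one projection. It has the same hypotheses and covers the same resolutions. It also replaces $D^2$ by $D$, which is optimal and answers a question they left open. For $k$-sparse parity, the critical effective width is $\Theta_k(D^{k-1}\tau^2)$, with no symmetrisation of the weights and no logarithmic factor.
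\end{abstract}

\section{Introduction}
Lower bounds for gradient-based learning often count parameters. Each parameter supplies one approximate correlation with the target per step, and a single correlation can be large for only a few members of a nearly orthogonal class \cite{blum,kearns,edelman}. Such a count ignores redundancy: a thousand copies of one neuron are charged as a thousand neurons.

Singh, De Llanza and Buckley \cite{sdb} obtained a bound that accounts for redundancy. Their main theorem concerns \emph{effective width}, the dimension needed to approximate the hidden activities in a variation norm. They first show that an $n$-dimensional approximation of the activities yields a $(D^2n+D)$-dimensional approximation of all the gradient queries. This step takes up most of the proof, and it is the source of the factor $D^2$. It is natural to ask: do the queries need to be approximated \emph{at all}?

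We show that they do not. A target that the learner can detect is detected by some particular query, and that query can be recovered from one partial derivative of one activity. Recording just this derivative for each target defines a linear map from activities to vectors indexed by targets. The theorem follows by counting dimensions in the image.

\subsection{Modelling Approach}
We use the model of \cite{sdb}. Inputs $x\in\R^D$ have law $p_x$, and unmarked norms and inner products are those of $L_2(p_x)$. A neuron with weight $w$ has an activity and $D$ gradient queries,
\[
z_w(x)=\sigma(w\cdot x),\qquad q_{w,i}(x)=x_i\,\sigma'(w\cdot x).
\]
The first layer starts from weights $W^0$ that do not depend on the target $h$. In round $t$, an adversarial oracle returns a matrix $\widehat G^t$ which gives $\ip{h}{q_{w,i}}$ to within $\tau$, for every $w\in W^t$ and $i\in[D]$. The learner is \emph{zero-respecting}, meaning that
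\[
W^{t+1}=W^t+\phi(W^t,\widehat G^t),\qquad \phi(W,0)=0.
\]
Its output $f$ may be any function of the transcript, and its loss is $\norm{f-h}^2$. Appendix~\ref{app:prelim} lists the regularity assumptions.

\subsection{Summary of Results}
\paragraph{Effective width bound.}
Let $\mathcal Z_0$ be the set of initial activities. For $\dsq$ orthonormal targets, and resolution $\delta$ at most a small multiple of $\tau^2/\sqrt D$, successful learning requires
\[
\boxed{R_{\Bz}(\mathcal Z_0,\delta)=\Omega\Big(\frac{\dsq}{D}\,\tau^2\Big).}
\]
Theorem~\ref{thm:main} gives the general statement, which contains the critical-width theorem of \cite{sdb}. Its whole proof is Appendix~\ref{app:main}, together with the elementary facts in Appendix~\ref{app:prelim}. No lemma of \cite{sdb} is assumed. Their width transfer is no longer needed, but we also prove it in a few lines (Proposition~\ref{prop:transfer}).

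\paragraph{Example: sparse parities.}
For $k$-sparse parity, \cite{sdb} bound the effective width below by $\Omega_k(D^{k-2}\tau^2)$. They gain a factor $D$ after replacing the weights by their absolute values, and ask whether a signed representation can really save that factor. Theorem~\ref{thm:main} shows that it cannot. An explicit choice of pools also removes the logarithm from their upper bound (Theorem~\ref{thm:parity}), so
\[
\boxed{R_{\mathrm{critical}}=\Theta_k\big(D^{k-1}\tau^2\big).}
\]

\subsection{Related Work}
\textbf{Effective width and gradient feedback.}
The closest work is \cite{sdb}, which contains the only earlier proof of the theorem that we know. We keep its zero-transcript argument and its Gram-matrix estimate. We also keep two of its observations: differentiating an activity along its largest weight recovers its queries, and the queries of a small neuron are nearly linear. Two things are new here. The direction of differentiation is attached to the target, so that one map serves for all directions. The two observations are then combined in a weighted sum, so that large and small neurons need no separate treatment.

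\medskip\noindent\textbf{Statistical queries and dimension counting.}
Answering zero for as long as possible is the classical route to statistical-query lower bounds \cite{blum,kearns}; Sz\"or\'enyi \cite{szorenyi} gives a short treatment. Our last step, summing the squared projections of orthonormal vectors, is also standard. Barron \cite{barron} used it for Kolmogorov widths, Hsu \cite{hsu} reviews its later uses, and \cite{sdb} apply a version in $L_2(p_x)$. In matrix language it is a rank bound of the kind studied by Fan and Hoffman \cite{fan}; see also Alon \cite{alon}.

\medskip\noindent\textbf{Gradient-based learning of parities.}
Barak et al.\ \cite{barak} showed that a gap between Fourier coefficients exposes the support of a parity. Edelman et al.\ \cite{edelman} used sparse initialisation to trade width against samples. Our upper bound uses the pooled $\tanh$ neurons of \cite{sdb} and follows their analysis. The change is to replace their random pools by a standard covering design built from groups of points (see \cite{gordon}).

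\section{Main Results}
We begin with the two definitions needed to state the bound.

\begin{definition}[Effective width]
For a subset $A$ of a normed space $X$, put
\[
d_n(A,X)=\inf_{\dim V\le n}\ \sup_{a\in A}\operatorname{dist}_X(a,V),
\qquad
R_X(A,\delta)=\min\{n\ge1: d_n(A,X)\le\delta\},
\]
where $V$ ranges over linear subspaces of $X$.
\end{definition}

\begin{definition}[Variation space]
Let $\mathcal W\subset\R^D$ be the set of permitted weights. The space $\Bz$ consists of the functions $f=\int_{\mathcal W}z_w\,d\mu(w)$ on $\R^D$, with $\mu$ a finite signed measure. The norm $\norm f_{\Bz}$ is the infimum of $\abs\mu_{\mathrm{TV}}$ over such representations.
\end{definition}

We have made two conventions explicit: $n\ge1$, and activities are functions on $\R^D$. Section~\ref{sec:limits} shows that the theorem of \cite{sdb} would be false if $n=0$ were allowed, or if activities were restricted to the support of $p_x$.

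Assumptions~\ref{a1}--\ref{a3} are in force throughout. In terms of their constants, set
\[
B=B_\sigma C_x,\qquad \Ctr=\sqrt{B\,C_wC_\sigma\kappa_x}.
\]
Neither depends on $D$, and $\Ctr$ is the constant obtained in \cite{sdb}.

\subsection{Width Transfer Without Cases}
For $W\subset\mathcal W$, write $\mathcal Z(W)=\{z_w:w\in W\}$ and $\mathcal Q(W)=\{q_{w,i}:w\in W,\ i\in[D]\}$.

\begin{proposition}[Width transfer of \cite{sdb}]\label{prop:transfer}
For every $n$,
\[
d_{D^2n+D}\big(\mathcal Q(W),L_2(p_x)\big)\le \Ctr D^{1/4}\,d_n\big(\mathcal Z(W),\Bz\big)^{1/2}.
\]
\end{proposition}

Let $\alpha=\norm w_\infty$. Differentiating an approximation of $z_w$ gives $\alpha q_{w,i}$ up to a small error, but dividing by a small $\alpha$ would magnify that error. We instead add $\beta q_{0,i}$ and divide by $\alpha+\beta$. For the right $\beta$, the resulting error bound does not depend on $\alpha$ (Appendix~\ref{app:transfer}).

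\subsection{Critical Initial Effective Width}
Let $\mathrm{SQdim}(\mathcal F,\gamma)$ be the largest number of unit-norm functions in $\mathcal F$ whose pairwise inner products are at most $\gamma$ in absolute value.

\begin{theorem}[Critical initial effective width]\label{thm:main}
Let $\dsq=\mathrm{SQdim}(\mathcal F,\gamma)$ and $\mathcal Z_0=\mathcal Z(W^0)$. Suppose a zero-respecting learner has loss below $(1-\gamma)/2$ for every target in $\mathcal F$ and every valid oracle. Then, whenever $0\le\delta<\tau^2/(\Ctr^2D^{1/2})$,
\[
R_{\Bz}(\mathcal Z_0,\delta)\ \ge\
\frac{(\dsq-1)\big(\tau-\Ctr D^{1/4}\sqrt\delta\big)^2}{8B^2D\,[1+(\dsq-1)\gamma]}.
\]
\end{theorem}

The theorem of \cite{sdb} is this inequality with $C_qD^2$ in place of $8B^2D$, for some $C_q$ independent of $D$. It follows by taking $C_q=8B^2$.

The proof maps an $R$-dimensional approximating space linearly into $\R^{\dsq-1}$, with one axis for each visible target, and adjoins one vector. The resulting subspace has dimension at most $R+1$. The weighted sum described above shows that every axis has a substantial projection onto it. The squared lengths of these projections add up to the dimension, which gives the bound (Appendix~\ref{app:main}).

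\begin{corollary}[Unsigned width]\label{cor:unsigned}
Write $\abs w$ for the coordinatewise absolute value. Suppose that $\abs{\ip h{q_{w,i}}}=\abs{\ip h{q_{\abs w,i}}}$ for all $h\in\mathcal F$, $w\in W^0$ and $i\in[D]$. Then Theorem~\ref{thm:main} also holds for $\mathcal Z_0^+=\{z_{\abs w}:w\in W^0\}\subset\Bz$.
\end{corollary}

The corresponding result in \cite{sdb} assumes a dimension-free $\ell_1$ bound on the weights. That assumption is not needed here.

\subsection{Sparse Parity Bounds}
Let $x$ be uniform on $\{\pm1\}^D$, and let the targets be $\chi_S(x)=\prod_{i\in S}x_i$ with $\abs S=k$. Take $\sigma=\tanh$. We supply biases through an extra input coordinate equal to $1$, and let $\mathcal W=[-C_w,C_w]^{D+1}$. Define $R_{\mathrm{critical}}$ as the least value of $R_{\Bz}(\mathcal Z_0,\delta)$ among zero-respecting learners that guarantee loss below $1/2$.

\begin{theorem}[Critical width of sparse parity]\label{thm:parity}
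For each $k\ge2$ there are $\tau_k>0$ and $C_w\ge1$, depending only on $k$, such that $R_{\mathrm{critical}}=\Theta_k(D^{k-1}\tau^2)$ whenever
\[
D^{-(k-1)/2}\le\tau\le\tau_k,\qquad 0\le\delta\le\frac{\tau^2}{4C_w\sqrt{D+1}}.
\]
The upper bound is attained by $O_k(D^{k-1}\tau^2)$ neurons that identify $S$ in one round.
\end{theorem}

The lower bound is a case of Theorem~\ref{thm:main}. For the upper bound, each neuron sums a pool of coordinates, and every $(k-1)$-set must lie in some pool. Unions of $k-1$ cells of a fixed partition achieve this (Appendix~\ref{app:upper}).

\section{Discussion}
The two factors of $D$ in the earlier bound have different origins. One counts the queries made by a neuron, and it cannot be removed. Indeed, on the uniform cube with $\tau=1/3$, a single $\tanh$ neuron at $w=0$ identifies each of the $D$ targets $x_1,\dots,x_D$. The other counts the directions in which an activity might be differentiated. It disappears because each target needs only one of them.

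\subsection{Limitations and Future Directions}\label{sec:limits}
\paragraph{Width zero.}
In the example just given, $\mathcal Z_0=\{0\}$. No positive lower bound could therefore hold if effective width were allowed to be $0$. Under that convention, our proof shows that $R+1$ is at least twice the right-hand side of Theorem~\ref{thm:main}. The conventions differ only when every initial activity has variation norm at most $\delta$.

\paragraph{The domain of the activities.}
Both our proof and that of \cite{sdb} differentiate in $x$, so they use values outside the support of $p_x$. Some such use is necessary. Take $\sigma=\sin$ and the initial weights $\frac\pi2\mathbf 1_A$, for all $A\subseteq[D]$ of even size. On $\{\pm1\}^D$ every activity vanishes, while the queries are $\pm x_i\chi_A$. At $\tau=1/3$ these queries identify all $2^{D-1}$ parities of odd degree. It would be interesting to know which activations admit a bound in terms of values on the support alone.

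\paragraph{Queries and dynamics.}
We improve the learning bound, but not the dimension $D^2n+D$ in Proposition~\ref{prop:transfer}. Our results also concern only the adversarial oracle. They do not establish the width--time law for stochastic training proposed in \cite{sdb}.

\subsection{Conclusion}
Counting the $PD$ initial queries of $P$ neurons gives the familiar bound $P=\Omega(\dsq\tau^2/D)$ for orthonormal targets. Effective width obeys the same bound, and the proof needs little more than the chain rule and a projection.

\appendix

\section{Preliminaries}\label{app:prelim}
\subsection{Assumptions}
These are the hypotheses of \cite{sdb}. All constants are positive and independent of $D$.

\begin{assumption}[Weights]\label{a1}
The weights lie in a compact set $\mathcal W\subseteq[-C_w,C_w]^D$.
\end{assumption}
\begin{assumption}[Activation]\label{a2}
$\abs{\sigma'}\le B_\sigma$ and $\abs{\sigma''}\le C_\sigma$.
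\end{assumption}
\begin{assumption}[Input moments]\label{a3}
$\E[x_i^2]\le C_x^2$ and $\E[x_i^2(u\cdot x)^2]\le\kappa_x^2D\norm u_\infty^2$ for all $i$ and $u$.
\end{assumption}

\subsection{Elementary Facts}
Put $K=C_\sigma\kappa_x\sqrt D$. Since $\abs{\sigma'(w\cdot x)-\sigma'(0)}\le C_\sigma\abs{w\cdot x}$, every $w\in\R^D$ satisfies
\begin{equation}\label{eq:q}
\norm{q_{w,i}}\le B,\qquad \norm{q_{w,i}-q_{0,i}}\le K\norm w_\infty.
\end{equation}
Write $\partial_u=u\cdot\nabla_x$. For $f=\int z_w\,d\mu$, the chain rule and dominated convergence give
\begin{equation}\label{eq:chain}
x_i\,\partial_uz_w=(u\cdot w)\,q_{w,i},\qquad
x_i\,\partial_uf=\int(u\cdot w)\,q_{w,i}\,d\mu(w).
\end{equation}
The integrand is bounded by a constant times $\abs{x_i}$. Hence $x_i\partial_uf\in L_2(p_x)$, and inner products may be taken under the integral.

Given a resolution $\delta$, set $\epsilon=\Ctr D^{1/4}\sqrt\delta=\sqrt{BKC_w\delta}$ and $\beta=\epsilon/K$. Then
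\begin{equation}\label{eq:beta}
K\beta=\epsilon,\qquad BC_w\delta=\beta\epsilon.
\end{equation}
Finally, when $d_n(\mathcal Z,\Bz)\le\delta$, we may assume that $\delta>0$ and that one subspace $V\subseteq\Bz$ with $\dim V\le n$ gives, for every $z\in\mathcal Z$, a decomposition
\begin{equation}\label{eq:split}
z=v+r,\qquad v\in V,\qquad\norm r_{\Bz}\le\delta.
\end{equation}
Indeed, this holds at every larger resolution, and for fixed $n$ our bounds are continuous in $\delta$.

\section{Width Transfer}\label{app:transfer}
This appendix is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Take $V$ as in \eqref{eq:split} for $\mathcal Z(W)$. The functions $x_i$ and $x_i\,\partial v/\partial x_j$, for $v\in V$ and $i,j\in[D]$, span a space $U$ of dimension at most $D^2n+D$. Given $w\in W$, write $z_w=v+r$ and $\alpha=\norm w_\infty$. Choose a signed coordinate vector $u$ with $u\cdot w=\alpha$. By \eqref{eq:chain},
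\[
(\alpha+\beta)\,q_{w,i}-\big(x_i\partial_uv+\beta q_{0,i}\big)=\beta\,(q_{w,i}-q_{0,i})+x_i\partial_ur.
\]
By \eqref{eq:q}--\eqref{eq:split}, the right side has norm at most $\beta K\alpha+BC_w\delta=(\alpha+\beta)\epsilon$. Dividing by $\alpha+\beta$ shows that $q_{w,i}$ is within $\epsilon$ of $U$.
\end{proof}

\section{The SQ Bound on Width}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $R=R_{\Bz}(\mathcal Z_0,\delta)$ and $m=\dsq-1$. We may assume $m\ge1$. The hypothesis on $\delta$ says that $\epsilon<\tau$. Let $h_1,\dots,h_{m+1}$ attain the SQ dimension.

\medskip\noindent\emph{Step 1: all but one of these targets are visible.}
Call $h$ \emph{visible} if $\abs{\ip h{q_{w,i}}}>\tau$ for some $w\in W^0$ and $i\in[D]$. For an invisible target the oracle may answer zero. The weights then stay fixed, so it may answer zero forever. If two of our targets $h,h'$ were invisible, they would lead to the same output $f$, and
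\[
2(1-\gamma)\le\norm{h-h'}^2\le2\norm{h-f}^2+2\norm{h'-f}^2<2(1-\gamma),
\]
which is absurd. After relabelling, each $j\in[m]$ thus has $w_j\in W^0$ and $i_j\in[D]$ with $\abs{\ip{h_j}{q_{w_j,i_j}}}>\tau$. In particular $\epsilon<\tau<B$.

\medskip\noindent\emph{Step 2: a linear map into $\R^m$.}
Choose signed coordinate vectors $u_j$ with $u_j\cdot w_j=\norm{w_j}_\infty$. Define $g:\R^D\to\R^m$ and a linear map $T:\Bz\to\R^m$ by
\[
g_j(w)=\ip{h_j}{q_{w,i_j}},\qquad (Tf)_j=\ip{h_j}{x_{i_j}\partial_{u_j}f}.
\]
The Gram matrix of the $h_j$ has absolute row sums at most $1+m\gamma$, and hence operator norm at most $1+m\gamma$. Equivalently, $\sum_j\ip{h_j}q^2\le(1+m\gamma)\norm q^2$ for all $q$. So, for every $w$,
\[
\norm{g(w)}_2^2\le\sum_{i=1}^D\sum_{j=1}^m\ip{h_j}{q_{w,i}}^2\le M^2,
\qquad\text{where } M=B\sqrt{D(1+m\gamma)}.
\]
By \eqref{eq:chain}, $(Tz_w)_j=(u_j\cdot w)\,g_j(w)$. Therefore $\abs{(Tz_w)_j}\le B\norm w_\infty$ and $\norm{Tz_w}_2\le M\norm w_\infty$. Integrating these bounds against the measures that represent $f$ gives
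\[
\abs{(Tf)_j}\le BC_w\norm f_{\Bz},\qquad\norm{Tf}_2\le MC_w\norm f_{\Bz}.
\]

\medskip\noindent\emph{Step 3: one projection.}
Take $V$ as in \eqref{eq:split} for $\mathcal Z_0$, with $\dim V\le R$. Let $\Pi$ be the orthogonal projection of $\R^m$ onto $TV+\R g(0)$. Fix $j$, write $z_{w_j}=v+r$ and $\alpha=\norm{w_j}_\infty$, and consider
\[
y=Tv+\beta g(0)=Tz_{w_j}+\beta g(0)-Tr.
\]
Its $j$th coordinate is $(\alpha+\beta)g_j(w_j)+\beta\big(g_j(0)-g_j(w_j)\big)-(Tr)_j$. By \eqref{eq:q}, \eqref{eq:beta} and Step~2,
\begin{align*}
\abs{y_j}&\ge(\alpha+\beta)\tau-\beta K\alpha-BC_w\delta=(\alpha+\beta)(\tau-\epsilon),\\
\norm y_2&\le M(\alpha+\beta+C_w\delta)\le2M(\alpha+\beta),
\end{align*}
where the last inequality uses $C_w\delta=\beta\epsilon/B\le\beta$. Let $e_j$ be the $j$th standard basis vector. Since $\Pi y=y$, we have $\abs{y_j}=\abs{\Pi e_j\cdot y}\le\norm{\Pi e_j}_2\norm y_2$. Hence $\norm{\Pi e_j}_2\ge(\tau-\epsilon)/(2M)$. Summing over $j$,
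\[
2R\ \ge\ R+1\ \ge\ \operatorname{tr}\Pi\ =\ \sum_{j=1}^m\norm{\Pi e_j}_2^2\ \ge\ \frac{m(\tau-\epsilon)^2}{4B^2D(1+m\gamma)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unsigned}]
By the assumed symmetry, the conclusion of Step~1 holds with $\abs{w_j}$ in place of $w_j$. Apply Steps~2 and~3 to these weights and to $\mathcal Z_0^+$.
\end{proof}

\section{Sparse Parity}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:parity}]
\emph{Lower bound.}
The assumptions hold in dimension $D+1$ with $B_\sigma=C_\sigma=C_x=\kappa_x=1$. The parities are orthonormal, and the condition on $\delta$ gives $\epsilon\le\tau/2$. Theorem~\ref{thm:main} yields
\[
R_{\mathrm{critical}}\ge\frac{\big(\binom Dk-1\big)\tau^2}{32(D+1)}.
\]
This is $\Omega_k(D^{k-1}\tau^2)$, because the choice of $\tau_k$ below forces $D>k$.

\medskip\noindent\emph{Walsh coefficients (following \cite{sdb}).}
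For a pool $U\subseteq[D]$ of size $s$, use the neuron $\tanh(s^{-1/2}\sum_{i\in U}x_i-b)$. Its derivative feature is $\psi_U=\psi(s^{-1/2}\sum_{i\in U}x_i)$, where $\psi(t)=\sech^2(t-b)$. The coefficient $\ip{\psi_U}{\chi_A}$ vanishes unless $A\subseteq U$. In that case it depends only on $j=\abs A$ and $s$, and we call it $\lambda_{j,s}$.

For smooth $F$ we have $\E[x_iF(x_i)]=\E F'(\eta_i)$, with $\eta_i$ uniform on $[-1,1]$. Apply this in $j$ coordinates, with independent $\eta_i$. Since $\psi^{(j)}$ is bounded and continuous, the central limit theorem gives
\[
s^{j/2}\lambda_{j,s}=\E\,\psi^{(j)}\Big(\frac{\eta_1+\dots+\eta_j+x_{j+1}+\dots+x_s}{\sqrt s}\Big)\longrightarrow\E\,\psi^{(j)}(Z)
\qquad(s\to\infty),
\]
where $Z$ is standard normal. The function $b\mapsto\E\sech^2(Z-b)$ is positive and vanishes at infinity, so it is not a polynomial. Fix $b$ at which its $(k-1)$th derivative, $(-1)^{k-1}\E\psi^{(k-1)}(Z)$, is nonzero. Then there are $c\in(0,1)$ and an integer $s_0>k$, depending only on $k$, such that
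\[
\abs{\lambda_{k-1,s}}-\abs{\lambda_{k+1,s}}>2c\,s^{-(k-1)/2}\qquad(s\ge s_0).
\]
Set $C_w=\max\{1,\abs b\}$, $\tau_k=c\,s_0^{-(k-1)/2}$ and $s=\lfloor(c/\tau)^{2/(k-1)}\rfloor$. For $\tau$ in the stated range, $s_0\le s\le D$ and the displayed gap exceeds $2\tau$.

\medskip\noindent\emph{Covering.}
Partition $[D]$ into at most $2kD/s$ cells, each of size at most $\lfloor s/(k-1)\rfloor$. For every $(k-1)$-tuple of cells, with repetition allowed, choose a pool of size $s$ containing their union. Every $(k-1)$-subset of $[D]$ lies in a pool, and the number of pools is
\[
P\le(2kD/s)^{k-1}=O_k(D^{k-1}\tau^2).
\]

\medskip\noindent\emph{Decoding.}
Use one neuron for each pool. Its exact response in coordinate $i\in[D]$ is $\ip{\psi_U}{\chi_{S\triangle\{i\}}}$. If $i\in S$, this equals $\lambda_{k-1,s}$ for some pool. If $i\notin S$, its magnitude is at most $\abs{\lambda_{k+1,s}}$ for every pool. Hence $i\in S$ exactly when some oracle answer in coordinate $i$ has magnitude above $\abs{\lambda_{k+1,s}}+\tau$. The learner with $\phi=0$ can therefore output $\chi_S$ after one round, and its effective width is at most $P$.
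\end{proof}

\end{document}
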